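\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tG}{\widetilde G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Doubly Robust Gradients to Minimax-Optimal Self-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust self-training corrects a pseudo-labeled loss with a small labeled sample. Its known guarantee bounds the gradient of the corrected loss at the true parameter. The correction can destroy convexity, so this bound need not control any estimator. We determine the estimation error that is achievable for convex losses with small-ball curvature, assuming second moments of the gradients at the true parameter only. No Lipschitz constant, smoothness constant or bound on the loss is needed. With $n$ labels in dimension $d$, the label term of our error bound is of order $\sqrt{(d+\log(1/\delta))/n}$, compared with $\sqrt{d/(n\delta)}$ in the gradient bound. A matching lower bound shows that two features of the result are unavoidable. The teacher's bias must be added to its variance, and the factor $d$ remains even when the teacher's gradient error is deterministic. The result is statistical; we do not give a polynomial-time algorithm.
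\end{abstract}

\section{Introduction}

A pre-trained teacher can label a large dataset cheaply, but a student trained on those labels inherits the teacher's mistakes. \citet{zhu} proposed to remove this bias with a few true labels. They proved that the gradient of their doubly robust loss at the true parameter $\ts$ is small for every teacher, and smaller still for an accurate one.

For supervised learning with a strongly convex loss, such a statement settles the matter: the distance from the empirical minimizer to $\ts$ is at most the gradient norm divided by the curvature. The doubly robust loss is instead a difference of convex functions. It can have many stationary points, and it may have no minimizer. This leaves the following question open.
\begin{quote}
\emph{If the teacher's quality is known only through gradients at the true parameter, how accurately can that parameter be learned?}
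\end{quote}

\subsection{Main results}

We observe unlabeled points $X_1,\dots,X_m$ and labeled points $(X_i,Y_i)$ for $m<i\le N:=m+n$. They are independent and come from one law of $(X,Y)$. Given a fixed teacher $\hat f$ and a loss $\ell_\theta$ with $\theta\in\R^d$, the doubly robust loss is
\[
\mathcal L^{\mathsf{DR}}(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(X_i,\hat f(X_i))+\frac1n\sum_{i=m+1}^{N}\Big(\ell_\theta(X_i,Y_i)-\ell_\theta(X_i,\hat f(X_i))\Big).
\]
Put $g=\nabla\ell_{\ts}(X,\hat f(X))$ and $\Delta=\nabla\ell_{\ts}(X,Y)-g$. Let $\Sigma^{\hat f}$, $\Sigma^{Y-\hat f}$ and $\Sigma^Y$ be the covariances of $g$, $\Delta$ and $g+\Delta$. Define
\[
b=\E\Delta,\qquad M=\E\Delta\Delta^\top=\Sigma^{Y-\hat f}+bb^\top .
\]
All norms are Euclidean or operator norms. Theorem 2 of \citet{zhu} states that with probability at least $1-\delta$,\footnote{We restore the square roots on the covariance norms, which their Chebyshev argument gives. The second branch of their minimum follows from \eqref{eq:old} by the triangle inequality.}
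\begin{equation}\label{eq:old}
\|\nabla\mathcal L^{\mathsf{DR}}(\ts)\|\lesssim\sqrt{\frac{d\,\|\Sigma^{\hat f}\|}{N\delta}}+\sqrt{\frac{d\,\|\Sigma^{Y-\hat f}\|}{n\delta}} .
\end{equation}

\begin{theorem}[Informal]
For a convex loss with curvature $\lambda$ around $\ts$, there is an estimator such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\lambda\|\hat\theta-\ts\|\lesssim\sqrt{\frac{\Tr\Sigma^{\hat f}\,\log(1/\delta)}{N}}+\sqrt{\frac{\|M\|\,(d+\log(1/\delta))}{n}} .
\end{equation}
At fixed confidence, the best of this bound, the labeled-only bound and the pseudo-label-only bound is minimax optimal up to a constant. No estimator satisfies \eqref{eq:new} with $\Sigma^{Y-\hat f}$ in place of $M$, or with $\Tr M$ in place of $d\|M\|$.
\end{theorem}

Compared with \eqref{eq:old}, the left side is now the error of an estimator. The dependence on $\delta$ is logarithmic, and in the label term it is added to the dimension. The matrices $M$ and $\Sigma^{Y-\hat f}$ are often comparable. If $\hat f(X)=Y$ with probability $q>0$, then Cauchy--Schwarz gives $bb^\top\preceq(1-q)M$, so $M\preceq\Sigma^{Y-\hat f}/q$. Thus, for a classifier teacher whose accuracy is bounded below, the right side of \eqref{eq:new} is at most a constant times that of \eqref{eq:old}.

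The price is convexity and a curvature condition, neither of which \eqref{eq:old} needs. Some curvature condition is necessary for any bound on the distance to $\ts$.

\subsection{Related work}

\textbf{Prediction-powered estimation.}
The correction in $\mathcal L^{\mathsf{DR}}$ also underlies prediction-powered inference \citep{ppi} and debiased semi-supervised learning \citep{schmutz}. \citet{ppipp}, \citet{ji} and \citet{lee} establish asymptotic normality and efficiency properties for a fixed, regular problem. \citet{mani} give exact finite-sample variances for mean estimation. For generalized linear models the correction is linear in $\theta$, so the corrected loss stays convex and a gradient bound can be used directly. We treat general convex losses, with finite-sample bounds that hold uniformly over problems.

\medskip\noindent\textbf{Optimization with pseudo-labels.}
\citet{shoham} and \citet{sfyraki} prove finite-time stationarity bounds for smooth objectives with uniformly bounded stochastic gradients. They allow nonconvex losses, and their algorithms are efficient. \citet{ao} bound the optimization error on the labeled empirical risk for smooth convex losses. \citet{woodworth} use a proxy loss whose Hessian is close to that of the target. All these results control the losses from above away from $\ts$. Ours does not, and the number of labels it needs does not depend on a condition number.

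\medskip\noindent\textbf{Techniques.}
We borrow truncation from \citet{catoni}, estimation by pairwise comparison from the tournament literature \citep{lm}, and the small-ball viewpoint from \citet{mendelson}. Helly's theorem is used for compression as in \citet{cc}. Shrinking a convex body toward one of its points is the volume argument of \citet{bk}. \citet{carmon} use Bregman divergences to analyze empirical risk minimization with Lipschitz convex losses. Our lower bound uses maxima of affine functions indexed by a code, as does \citet{feldman}. To our knowledge, the contraction step in Lemma~\ref{lem:contract} and the label-imitating teacher in Appendix~\ref{app:lower} are new.

\section{Doubly Robust Elimination}

Write $F(\theta)=\ell_\theta(X,Y)$ and $G(\theta)=\ell_\theta(X,\hat f(X))$ for the two random losses. The Bregman divergence of $F$ is $D_F(\theta,z)=F(z)-F(\theta)-\ip{\nabla F(\theta)}{z-\theta}$.

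\begin{assumption}\label{a:cvx}
Each map $\theta\mapsto\ell_\theta(x,y)$ is convex and differentiable on $\R^d$. The target $\ts$ lies in a known closed convex set $\Theta$ and satisfies $\E\nabla F(\ts)=0$.
\end{assumption}
\begin{assumption}\label{a:mom}
The vectors $\nabla F(\ts)$ and $\nabla G(\ts)$ have finite second moments.
\end{assumption}
\begin{assumption}\label{a:curv}
There are known $\lambda>0$ and $p\in(0,1]$ such that, for each $z\in\Theta$,
\[
\mathbb P\big(D_F(\ts,z)\ge\tfrac\lambda2\|z-\ts\|^2\big)\ge p,\qquad
\mathbb P\big(D_G(\ts,z)\ge\tfrac\lambda2\|z-\ts\|^2\big)\ge p .
\]
\end{assumption}

Assumption~\ref{a:curv} holds with $p=1$ and $\Theta=\R^d$ for every $\lambda$-strongly convex loss, such as a convex loss with weight decay. It also holds for unregularized least squares with a small-ball design. In both cases it places no restriction on the teacher.

\subsection{Motivating example: A vanishing gradient without a minimizer}

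Take $d=1$ and $\ell_\theta(x,y)=\theta^2/2+y\theta^4$ for $y\in[0,1]$. Let $X$ be uniform on $[0,1]$, with $Y=0$ and $\hat f(x)=x$. Every loss is $1$-strongly convex, and every gradient vanishes at $\ts=0$. Both sides of \eqref{eq:old} are therefore zero. However,
\[
\mathcal L^{\mathsf{DR}}(\theta)=\frac{\theta^2}{2}+\Big(\frac1N\sum_{i\le N}X_i-\frac1n\sum_{i>m}X_i\Big)\theta^4 .
\]
For all $m,n\ge1$, symmetry shows that this function is unbounded below with probability $1/2$.

The failure occurs when the labeled points overstate the curvature of the pseudo-label loss. Our estimator therefore keeps a candidate only if its doubly robust gradient is small and the labeled points represent that curvature faithfully around it.

\subsection{The estimator}\label{sec:alg}

The inputs are a confidence level $\delta\in(0,1)$ and an accuracy $\rho>0$. We use two constants that depend only on $p$. The first is $\kappa=(p/(258C_1))^2\le2^{-16}p$, where $C_1\ge1$ is the universal constant of Lemma~\ref{lem:pool}. The second, $A\ge2$, is fixed in Lemma~\ref{lem:survive}. Set
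\[
t=\log\frac7\delta,\quad \varepsilon=\min\Big\{1,\sqrt{\tfrac{d+t}{n}}\Big\},\quad
\tau=\frac\rho\varepsilon,\quad L=\frac{\rho N}{t},\quad R=\frac{\tau}{\lambda\sqrt\kappa},\quad \alpha=\frac1{\lambda R^2}.
\]

\noindent\textbf{Truncation.}
Let $G^*$ be the convex conjugate of $G$. The Lipschitz envelope of $G$ is
\[
\tG(\theta)=\max_{\|s\|\le L}\{\ip s\theta-G^*(s)\},
\]
with $\tG=0$ if $G^*$ is infinite on the whole ball. Put
\[
U(\theta)=\nabla F(\theta)-\nabla\tG(\theta),\qquad B(\theta,z)=\alpha D_{\tG}(\theta,z).
\]
Note that $B$ depends on $X$ but not on $Y$. Let $\psi(x)=\max\{-1,\min\{1,x\}\}$. Let $\phi(x)=x-x^2/2$ on $[0,1]$ and $\phi(x)=1/2$ for $x>1$.

Call $\theta\in\Theta$ \emph{$r$-curved} for a list of losses if, for every $\theta'\in\Theta$ with $\|\theta'-\theta\|>2r$, at least a fraction $p/4$ of the losses $F_i$ in the list satisfy
\[
\ip{\nabla F_i(\theta')-\nabla F_i(\theta)}{\theta'-\theta}\ge\lambda r\|\theta'-\theta\|/8 .
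\]

\noindent\textbf{Batches.}
Put $v_j=A4^j\varepsilon^2$, and let $J$ be the least $j\ge0$ with $v_j\ge1$. Fix disjoint sets $I_1,\dots,I_J$ of labeled indices with $|I_j|=\lfloor n/2^{j+1}\rfloor$. Let $P_j$ denote the average over $I_j$. Let $Q_j$ denote the average over all covariates outside $I_{j+1}\cup\dots\cup I_J$. Each $Q_j$ uses at least $N/2$ points.

\medskip\noindent\textbf{Initialization.}
Let $S_J$ consist of all $\theta\in\Theta$ that are $(R/2)$-curved for the $N$ pseudo-label losses $G$ and satisfy
\begin{equation}\label{eq:init}
\|Q_J\nabla\tG(\theta)\|\le C_1\tau,\qquad Q_J\mathbf 1\{\|\nabla G(\theta)\|>L\}\le p/16 .
\end{equation}

\noindent\textbf{Elimination.}
For $j=J,\dots,1$, let $K_j$ be the convex hull of $S_j$, with volume measured in its affine hull. Let $S_{j-1}$ consist of all $\theta\in S_j$ that pass four tests.
\begin{enumerate}[label=(T\arabic*),leftmargin=36pt]
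\item $\big|\alpha\ip{Q_j\nabla\tG(\theta)}{u}+P_j\psi(\alpha\ip{U(\theta)}{u})\big|\le2\kappa v_j$ whenever $\|u\|\le R\sqrt{v_j}$.
\item $P_j\big[\psi(\alpha\ip{U(\theta)}{u})^2\big]\le2\kappa v_j$ whenever $\|u\|\le R\sqrt{v_j}$.
\item The set
\[
Z_j(\theta)=\Big\{z\in K_j:\ \max_{i=1,2}\big|(P_j-Q_j)\big[\phi(B(\theta,z))^i\big]\big|>\kappa v_j\Big\}
\]
has at most a fraction $\kappa^d/5$ of the volume of $K_j$.
\item $\theta$ is $(R\sqrt{v_j}/4)$-curved for the true losses $F$ in batch $I_j$.
\end{enumerate}
The output is $\hat S(\rho)=S_0$, and $\hat\theta$ is any of its points. If some $S_j$ is empty, the output is empty and $\hat\theta$ is arbitrary.

Test (T1) is a clipped form of $\nabla\mathcal L^{\mathsf{DR}}(\theta)\approx0$, and (T2) says that the teacher looks accurate at $\theta$. Test (T3) is the curvature comparison suggested by the example. It allows a small exceptional set, which lets us avoid proving uniform convergence of the losses.

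\subsection{Guarantee for general convex losses}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $p$, such that the following holds under Assumptions~\ref{a:cvx}--\ref{a:curv}. Suppose that $N\ge Ct$, and, if $p<1$, that $N\ge Cd$. Let
\[
\rho\ \ge\ \rho^\star:=\sqrt{\frac{t\,\Tr\Sigma^{\hat f}}{N}}+\sqrt{\|M\|\min\Big\{1,\frac{d+t}{n}\Big\}} .
\]
Then $\hat S(\rho)$ always has diameter at most $C\rho/\lambda$, and it contains $\ts$ with probability at least $1-\delta$. On that event, $\|\hat\theta-\ts\|\le C\rho/\lambda$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The theorem also yields a labeled-only bound. Take $m=0$, regard $(X,Y)$ as the covariate, and let the teacher return $Y$. Then $M=0$, and the error is at most
\begin{equation}\label{eq:tl}
\frac C\lambda\sqrt{\frac{t\,\Tr\Sigma^Y}{n}} .
\end{equation}

The method of \citet{lepski} removes the need to know $\rho^\star$. The cost is doubly logarithmic in the range searched.

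\begin{corollary}
Fix $\rho_0>0$ and an integer $T\ge1$. Use $t=\log(7T/\delta)$ in the conditions of Theorem~\ref{thm:upper} and in $\rho^\star$. There is an estimator, not depending on $\rho^\star$, whose error is at most $2C\max\{\rho^\star,\rho_0\}/\lambda$ with probability at least $1-\delta$ whenever $\rho^\star\le2^{T-1}\rho_0$.
\end{corollary}
\begin{proof}
Compute $\hat S(2^i\rho_0)$ at level $\delta/T$ for $0\le i<T$. Return a point of $\bigcap_{i\ge l}\hat S(2^i\rho_0)$ for the least $l$ that makes this set nonempty. Let $i^\star$ be the least $i$ with $2^i\rho_0\ge\rho^\star$. With probability at least $1-\delta$, all sets with $i\ge i^\star$ contain $\ts$. Then $l\le i^\star$, so the output and $\ts$ both lie in $\hat S(2^{i^\star}\rho_0)$.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $m\ge0$, $\lambda,\sigma,\beta>0$ and $\delta\le1/20$, with $t=\log(7/\delta)\le n$. There are a differentiable $\lambda$-strongly convex loss, a teacher, and a finite family of laws with the following properties. Each law satisfies Assumptions~\ref{a:cvx}--\ref{a:curv} with $p=1$ and $\Theta=\R^d$, and has
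\[
\Tr\Sigma^Y=\Tr\Sigma^{\hat f}\le\sigma^2,\qquad\Sigma^{Y-\hat f}=0,\qquad\|b\|\le\beta .
\]
For every estimator, under at least one of these laws and with probability greater than $\delta$,
\begin{equation}\label{eq:lower}
\lambda\|\hat\theta-\ts\|\ge c\max\bigg\{\sigma\sqrt{\frac tN},\ \ \min\{\sigma,\beta\}\sqrt{\frac tn},\ \ \min\Big\{\frac\sigma{\sqrt n},\,\beta\sqrt{\frac dn},\,\beta\Big\}\bigg\},
\end{equation}
where $c>0$ is universal.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Consider all problems with a differentiable $\lambda$-strongly convex loss, $\Tr\Sigma^Y\le\sigma^2$, $\Tr\Sigma^{\hat f}\le\sigma^2$ and $\|M\|\le\beta^2$. Assume $d\ge2$ and $n\ge Ct$. For fixed $\delta\le1/20$, Theorems~\ref{thm:upper} and~\ref{thm:lower} together with \eqref{eq:tl} show that the minimax error is of order
\[
\frac1\lambda\bigg(\frac{\sigma}{\sqrt{m+n}}+\min\Big\{\frac\sigma{\sqrt n},\ \beta\sqrt{\frac dn},\ \beta\Big\}\bigg).
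\]
The entries of the minimum correspond to ignoring the teacher, correcting it, and trusting it. The teacher can improve the rate only if $\beta\sqrt{\min\{d,n\}}\le\sigma$. Throughout that regime, Theorem~\ref{thm:upper} matches \eqref{eq:lower} in its dependence on $\delta$ as well.

On these instances the right side of \eqref{eq:old} tends to zero as $m\to\infty$, while the last two terms of \eqref{eq:lower} do not. Hence \eqref{eq:old} is not the error rate of any estimator over this class. Moreover, $M=bb^\top$ has rank one, so $d\|M\|$ cannot be replaced by $\Tr M$. The instances depend on $n$, so there is no conflict with asymptotic results for a fixed problem.

\section{Conclusions}

Second moments at the true parameter suffice for sample-efficient self-training with curved convex losses, and they determine the minimax error. The right measure of teacher quality is the uncentered second moment of its gradient error. Our estimator searches over sets of candidates, and we have not implemented it. Whether a polynomial-time algorithm attains the same rate under these assumptions remains open.

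\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

After two preliminary lemmas, we show that the sets $S_j$ shrink on every sample. We then show that $\ts$ is unlikely to be eliminated. All the tests are closed conditions on $\theta$; for (T3) this follows from Fatou's lemma. We omit routine measurability checks.

\subsection{Preliminaries}

We use three standard facts; see \citet[Chapters 2, 11 and 12]{blm}. Here $P$ is an average over $k$ i.i.d.\ points, and $C'$ is a universal constant that may change between lines.
\begin{enumerate}[label=(\alph*)]
\item \emph{Bousquet's inequality.} For a separable class with $|f|\le B_0$ and $\E f^2\le V$, with probability at least $1-e^{-s}$,
\[
\sup_f|(P-\E)f|\le2\,\E\sup_f|(P-\E)f|+C'\big(\sqrt{Vs/k}+B_0s/k\big).
\]
\item \emph{Symmetrization and contraction.} If $\chi$ is $2$-Lipschitz with $\chi(0)=0$, and $W$ is a random vector, then
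\[
\E\sup_{\|u\|\le r}|(P-\E)\chi(\ip Wu)|\le8r\sqrt{\E\|W\|^2/k}.
\]
\item \emph{Bernstein's inequality.} Take a finite population in $[0,1]$ with variance at most $V$. The average of $k$ draws differs from the population mean by more than $x$ with probability at most $2\exp(-kx^2/(2V+2x/3))$. By \citet[Theorem 4]{hoeffding}, this also holds without replacement.
\end{enumerate}

The envelope $\tG$ is convex and differentiable, and
\begin{equation}\label{eq:env}
\|\nabla\tG(\theta)\|\le L,\qquad \nabla\tG(\theta)=\nabla G(\theta)\ \text{ whenever }\|\nabla G(\theta)\|\le L .
\end{equation}
To see this, note that its subgradients at $\theta$ are the maximizers in its definition. The unique unconstrained maximizer is $\nabla G(\theta)$. If there were two constrained maximizers, their midpoint would be an interior maximizer. By concavity both would then be unconstrained maximizers, a contradiction. In the exceptional case where we set $\tG=0$, we have $\|\nabla G\|>L$ everywhere, so \eqref{eq:env} still holds.

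Since $\rho\ge\rho^\star$ and $N\ge t$, we have $\|b\|^2\le\|M\|\le\tau^2$ and $\rho^2\le\tau^2\le\rho^2N/t$. Also $\E g=-b$. Hence
\begin{equation}\label{eq:moments}
\E\|g\|^2\le2\rho^2N/t,\qquad \mathbb P(\|g\|>L)\le2t/N,\qquad \E\|\Delta\|^2\le d\tau^2 .
\end{equation}
We will often use the identity $\alpha R\tau=\sqrt\kappa$.

\begin{lemma}\label{lem:pool}
There is a universal $C_1\ge1$ such that, for each $j$ and each $s\ge t$, with probability at least $1-e^{-s}$,
\[
\|Q_j\nabla\tG(\ts)+b\|\le(C_1-1)\rho s/t .
\]
\end{lemma}
\begin{proof}
Let $\tilde g=\nabla\tG(\ts)$. By \eqref{eq:env}, $\|\tilde g\|\le\min\{L,\|g\|\}$, and
\[
\|\E\tilde g+b\|\le2\,\E\big[\|g\|\mathbf 1\{\|g\|>L\}\big]\le2\E\|g\|^2/L\le4\rho .
\]
Apply (a) to the functions $\ip{\tilde g}{u}$ with $\|u\|\le1$, taking $k\ge N/2$, $B_0=L$ and $V=2\rho^2N/t$. The expected supremum is at most $\sqrt{V/k}\le2\rho$. The other two terms satisfy $\sqrt{Vs/k}\le2\rho\sqrt{s/t}$ and $Ls/k\le2\rho s/t$.
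\end{proof}

\begin{lemma}\label{lem:helly}
Fix $r,s>0$, and take $k$ independent copies of $F$, or of $G$. If $p=1$, then $\ts$ is almost surely $r$-curved for them. In general, it is $r$-curved with probability at least $1-e^{-s}$ once $k\ge C_p(d+s)$, where $C_p$ depends only on $p$.
\end{lemma}
\begin{proof}
Call the copies $F_1,\dots,F_k$. By convexity,
\[
\ip{\nabla F_i(z)-\nabla F_i(\ts)}{z-\ts}\ge D_{F_i}(\ts,z).
\]
If $p=1$, the inequality in Assumption~\ref{a:curv} holds almost surely on a countable dense subset of $\Theta$, and hence on all of $\Theta$. This proves the first claim.

For the second claim, define the closed convex sets
\[
W_i=\{z\in\Theta:D_{F_i}(\ts,z)\le\lambda r^2/4\},\qquad V_e=\{z\in\Theta:\ip e{z-\ts}\ge r\}.
\]
Here $e$ ranges over a $1/2$-net of the unit sphere with at most $5^d$ points.

Suppose that $\ts$ is not $r$-curved, with witness $\theta'$. Let $z$ be the point of the segment $[\ts,\theta']$ at distance $2r$ from $\ts$. Then
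\[
D_{F_i}(\ts,z)\le\frac{2r}{\|\theta'-\ts\|}D_{F_i}(\ts,\theta').
\]
So $z\in W_i$ for all $i$ in a set $I$ of more than $(1-p/4)k$ indices. Also $z\in V_e$ for some $e$.

Let $z_{e,I}$ be the projection of $\ts$ onto $V_e\cap\bigcap_{i\in I}W_i$. The sets $W_i$ for $i\in I$, together with
\[
V_e\cap\{z:\|z-\ts\|<\|z_{e,I}-\ts\|\},
\]
have empty intersection. By Helly's theorem, some subfamily of at most $d+1$ of them has empty intersection. Every $W_i$ contains $\ts$, so this subfamily includes the displayed set. By uniqueness of projections, $z_{e,I}=z_{e,I'}$ for some $I'\subseteq I$ with $|I'|\le d$.

Now fix $e$ and $I'$, and condition on the losses indexed by $I'$. If $z_{e,I'}$ exists, it is at distance at least $r$ from $\ts$. By Assumption~\ref{a:curv}, each remaining $W_i$ excludes it independently with probability at least $p$. For $k\ge2d$, Chernoff's bound shows that fewer than $pk/4$ of them exclude it with probability at most $e^{-pk/16}$. A union bound over the net and over $I'$ bounds the failure probability by
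\[
\exp\big(d+d\log(5k/d)-pk/16\big).
\]
This is at most $e^{-s}$ when $C_p$ is large enough.
\end{proof}

\subsection{The candidate sets contract}

Let $H(x)=x-\phi(x)$ for $x\ge0$. This is the Huber function. It is convex and nondecreasing, and
\[
H(x)\le x,\qquad H(x/4)\ge H(x)/16,\qquad \phi(x)^2\le2H(x).
\]
The function $\phi$ is nondecreasing and subadditive, with $x-x^2/2\le\phi(x)\le x$. Define
\[
h(\theta,\theta')=\alpha\ip{\nabla\tG(\theta')-\nabla\tG(\theta)}{\theta'-\theta}=B(\theta,\theta')+B(\theta',\theta)\ge0 .
\]
Say that $S_j$ is \emph{tight} if
\begin{equation}\label{eq:tight}
\|\theta-\theta'\|\le R\sqrt{v_j}\quad\text{and}\quad Q_jH(h(\theta,\theta'))\le v_j\qquad\text{for all }\theta,\theta'\in S_j .
\end{equation}
The map $z\mapsto H(B(\theta,z))$ is convex, and $B\le h$. Tightness therefore implies
\begin{equation}\label{eq:hull}
Q_jH(B(\theta,z))\le v_j\qquad\text{for all }\theta\in S_j,\ z\in K_j .
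\end{equation}
This inequality takes the place of a smoothness assumption. The elimination step itself maintains it.

\begin{lemma}\label{lem:init}
The set $S_J$ is tight.
\end{lemma}
\begin{proof}
Let $\theta,\theta'\in S_J$, and put $D=\|\theta-\theta'\|$. By \eqref{eq:init},
\[
Q_Jh(\theta,\theta')\le2\alpha C_1\tau D .
\]
Suppose that $D>R$. At least a fraction $p/4$ of the pseudo-label losses satisfy the curvature inequality with $r=R/2$. By \eqref{eq:init} and \eqref{eq:env}, at most a fraction $p/8$ have $\nabla\tG\ne\nabla G$ at $\theta$ or at $\theta'$. Hence
\[
Q_Jh(\theta,\theta')\ge\frac p8\cdot\frac{\alpha\lambda RD}{16}.
\]
The two bounds give $\lambda R\le256C_1\tau/p$. This contradicts $\lambda R=258C_1\tau/p$, so $D\le R$.

It follows that $Q_JH(h)\le Q_Jh\le2C_1\sqrt\kappa\le1$. Since $v_J\ge1$, both parts of \eqref{eq:tight} hold.
\end{proof}

\begin{lemma}\label{lem:contract}
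If $1\le j\le J$ and $S_j$ is tight, then $S_{j-1}$ is tight.
\end{lemma}
\begin{proof}
Drop the subscript from $P_j,Q_j,K_j,Z_j$ and $v_j$. The choice of $J$ gives $v<4$. Fix $\theta,\theta'\in S_{j-1}$, and put $h=h(\theta,\theta')$ and $u=(1-\kappa)(\theta'-\theta)$. Then $\|u\|\le R\sqrt v$.

\medskip\noindent\emph{Step 1: two points outside both exceptional sets.}
For $\zeta\in K$, put
\[
z=(1-\kappa)\theta+\kappa\zeta,\qquad z'=(1-\kappa)\theta'+\kappa\zeta .
\]
Both maps send $K$ into $K$ and multiply volume by $\kappa^{\dim K}\ge\kappa^d$. Let $\zeta$ be uniform on $K$. By (T3), each of the four events
\[
z\in Z(\theta),\qquad z\in Z(\theta'),\qquad z'\in Z(\theta),\qquad z'\in Z(\theta')
\]
has probability at most $1/5$. Fix a $\zeta$ for which none of them occurs.

Define four nonnegative functions of $X$:
\[
w=B(\theta,z'),\qquad w'=B(\theta',z),\qquad q=B(\theta,z),\qquad q'=B(\theta',z').
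\]
In $w+w'-q-q'$ the values of $\tG$ cancel. Since $z'-z=u$, what remains is
\begin{equation}\label{eq:four}
w+w'-q-q'=(1-\kappa)h .
\end{equation}
Convexity and $B(\theta,\theta)=0$ give $H(q)\le\kappa H(B(\theta,\zeta))$, and likewise $H(q')\le\kappa H(B(\theta',\zeta))$. By \eqref{eq:hull}, the bound $\phi^2\le2H$ and the choice of $\zeta$,
\begin{equation}\label{eq:small}
QH(q),\ QH(q')\le\kappa v,\qquad P[\phi(q)^2],\ P[\phi(q')^2]\le3\kappa v .
\end{equation}
We now bound the batch average of
\[
\Gamma=\phi(w)+\phi(w')-\phi(q)-\phi(q')
\]
from both sides.

\medskip\noindent\emph{Step 2: upper bound.}
By \eqref{eq:four}, $w+w'\ge h/2$. Hence
\[
H(w)+H(w')\ge2H(h/4)\ge H(h)/8 .
\]
Using $\phi(x)=x-H(x)$ and \eqref{eq:four}, we obtain
\[
\Gamma\le(1-\kappa)h-H(h)/8+H(q)+H(q').
\]
The choice of $\zeta$ gives $P\Gamma\le Q\Gamma+4\kappa v$. With \eqref{eq:small}, this yields
\begin{equation}\label{eq:up}
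P\Gamma\le(1-\kappa)Qh-\tfrac18QH(h)+6\kappa v .
\end{equation}

\noindent\emph{Step 3: lower bound.}
For each labeled point, set
\[
a=\alpha\ip{U(\theta)}u,\qquad a'=\alpha\ip{U(\theta')}u,\qquad
\mu=\min\Big\{\frac v{128},\ \alpha\ip{\nabla F(\theta')-\nabla F(\theta)}u\Big\}.
\]
Then $0\le\mu\le1/32$, and the definition of $U$ gives $(1-\kappa)h\ge\mu+a-a'$. Let
\begin{align*}
y&=\mu+\psi(a)-\psi(a')+\phi(q)+\phi(q'),\\
E&=\mu^2+\psi(a)^2+\psi(a')^2+\phi(q)^2+\phi(q')^2,
\end{align*}
so that $y^2\le5E$. We claim that $\phi(w)+\phi(w')\ge y-3E$.

If $|a|\le1$ and $|a'|\le1$, then \eqref{eq:four} gives $w+w'\ge y$. Therefore
\[
\phi(w)+\phi(w')\ge\phi(\max\{y,0\})\ge y-y^2/2\ge y-3E .
\]
Otherwise $E\ge1$, so $y-3E\le\sqrt{5E}-3E<0$, and the claim is immediate.

The claim can be rewritten as
\[
\Gamma\ge\mu+\psi(a)-\psi(a')-3E .
\]
Test (T1) at $\theta$ and at $\theta'$ gives $P[\psi(a)-\psi(a')]\ge(1-\kappa)Qh-4\kappa v$. Test (T2) and \eqref{eq:small} give $PE\le P[\mu^2]+10\kappa v$. Since $3\mu^2\le\mu/2$,
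\begin{equation}\label{eq:low}
P\Gamma\ge(1-\kappa)Qh+\tfrac12P\mu-34\kappa v .
\end{equation}

\noindent\emph{Step 4: conclusion.}
The term $(1-\kappa)Qh$ cancels between \eqref{eq:up} and \eqref{eq:low}, leaving
\begin{equation}\label{eq:key}
\tfrac12P\mu+\tfrac18QH(h)\le40\kappa v .
\end{equation}
In particular, $QH(h)\le320\kappa v\le v/8$. The points averaged by $Q_{j-1}$ form at least half of those averaged by $Q$. Hence $Q_{j-1}H(h)\le v/4=v_{j-1}$.

Finally, suppose that $\|\theta-\theta'\|>R\sqrt v/2$. By (T4), at least a fraction $p/4$ of the batch satisfies
\[
\alpha\ip{\nabla F(\theta')-\nabla F(\theta)}u\ge\frac\alpha2\cdot\frac\lambda8\cdot\frac{R\sqrt v}4\cdot\frac{R\sqrt v}2=\frac v{128}.
\]
Then $P\mu/2\ge pv/1024\ge64\kappa v$, which contradicts \eqref{eq:key}. So $\|\theta-\theta'\|\le R\sqrt{v_{j-1}}$.
\end{proof}

\subsection{The true parameter survives}

\begin{lemma}\label{lem:survive}
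If $A$ is large enough in terms of $p$, then for $1\le j\le J$,
\[
\mathbb P(\ts\in S_j\setminus S_{j-1})\le6e^{-t-j}.
\]
\end{lemma}
\begin{proof}
Put $s=t+j$, $k=|I_j|$ and $v=v_j<4$. Since $J\ge1$, we have $\varepsilon^2=(d+t)/n$. From $A4^j(d+t)<4n$ we get $n>4^j\ge2^{j+1}$, so $k\ge n/2^{j+2}$. Consequently
\begin{equation}\label{eq:size}
kv\ge A2^{j-2}(d+t)\ge A(d+s)/4,\qquad k\ge A(d+s)/16 .
\end{equation}

\noindent\emph{Tests (T1) and (T2).}
At $\ts$ these conditions do not involve $S_j$, so we argue unconditionally. For $\|u\|\le R\sqrt v$, let $a_u=\alpha\ip\Delta u$. Then $\E a_u^2\le\alpha^2\tau^2R^2v=\kappa v$. Since $|x-\psi(x)|\le x^2$,
\begin{equation}\label{eq:means}
|\E\psi(a_u)-\alpha\ip bu|\le\kappa v,\qquad \E[\psi(a_u)^2]\le\kappa v .
\end{equation}
There are three further errors to control.

First, apply (a) and (b) to $\chi=\psi$ and to $\chi=\psi^2$, using \eqref{eq:moments} and \eqref{eq:size}. With probability at least $1-2e^{-s}$, both choices satisfy
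\[
\sup_u|(P_j-\E)\chi(a_u)|\le C'\Big(\sqrt{\kappa v(d+s)/k}+s/k\Big)\le C'v/\sqrt A .
\]

Second, $U(\ts)=\Delta$ unless $\|g\|>L$. Replacing $\Delta$ by $U(\ts)$ therefore changes either batch average by at most $2P_j\mathbf 1\{\|g\|>L\}$. Apply (a) to this single indicator, whose mean is at most $2t/N\le2s/k$. With probability at least $1-e^{-s}$, the change is at most $C's/k\le C'v/A$.

Third, note that $\varepsilon s/t\le\varepsilon2^j=\sqrt{v/A}$. By Lemma~\ref{lem:pool}, with probability at least $1-e^{-s}$,
\[
\sup_u\alpha\big|\ip{Q_j\nabla\tG(\ts)+b}u\big|\le C_1\alpha R\sqrt v\,\rho s/t=C_1\sqrt{\kappa v}\,\varepsilon s/t\le C_1v/\sqrt A .
\]
For large $A$, these three errors sum to at most $\kappa v$. Together with \eqref{eq:means}, they give (T1) and (T2) outside an event of probability $4e^{-s}$.

\medskip\noindent\emph{Test (T3).}
Condition on the labeled batches $I_{j+1},\dots,I_J$ and on the unordered collection of covariates averaged by $Q_j$. This information determines $Q_i$ for $i\ge j$ and $P_i$ for $i>j$. It therefore determines $S_j$ and $K_j$. By exchangeability, the covariates in $I_j$ are now a uniform sample without replacement from that collection.

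Suppose that $\ts\in S_j$. Lemmas~\ref{lem:init} and~\ref{lem:contract} show that $S_j$ is tight. Fix $z\in K_j$. By \eqref{eq:hull}, both $\phi(B(\ts,z))$ and its square have second moment at most $2v$ under $Q_j$. Both take values in $[0,1]$. Fact (c) then bounds the conditional probability of $z\in Z_j(\ts)$ by $4\exp(-\kappa^2kv/5)$.

Integrate over $z$ and apply Markov's inequality. By \eqref{eq:size}, the conditional probability that (T3) fails is at most
\[
20\kappa^{-d}\exp\big(-\kappa^2A(d+s)/20\big),
\]
which is at most $e^{-s}$ for large $A$.

\medskip\noindent\emph{Test (T4).}
For $A\ge16C_p$, Lemma~\ref{lem:helly} and \eqref{eq:size} bound the failure probability by $e^{-s}$. Adding the failure probabilities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:init} and~\ref{lem:contract}, $S_0$ is tight. Its diameter is therefore at most
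\[
R\sqrt{v_0}=\sqrt{A/\kappa}\;\rho/\lambda .
\]

Each of the three conditions defining $S_J$ fails at $\ts$ with probability at most $e^{-t}$. For the curvature condition, use Lemma~\ref{lem:helly} and the assumptions on $N$. For the first part of \eqref{eq:init}, use Lemma~\ref{lem:pool} with $s=t$, together with $\rho\le\tau$ and $\|b\|\le\tau$. For the second part, take $C$ large enough that $2t/N\le p/32$. Then \eqref{eq:moments} and Hoeffding's inequality bound the failure probability by $\exp(-2N(p/32)^2)$, which is at most $e^{-t}$ for large $C$.

Lemma~\ref{lem:survive} now gives
\[
\mathbb P(\ts\notin S_0)\le3e^{-t}+6\sum_{j\ge1}e^{-t-j}\le7e^{-t}=\delta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to build one family of laws for each term in \eqref{eq:lower}, and then to use the family for the largest term. For $\omega\in\{\pm1\}^k$ and $\eta\in(0,1)$, let $\nu_\omega$ be the law on $\{\pm e_1,\dots,\pm e_k\}$ given by
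\[
\nu_\omega(\pm e_i)=\frac{1\pm\eta\omega_i}{2k}.
\]
Its mean is $\eta\omega/k$. We identify $\R^k$ with the first $k$ coordinates of $\R^d$.

\medskip\noindent\textbf{Two testing bounds.}

(i) Let $k=1$, and take $l\ge t$ samples with $\eta^2=t/(8l)$. The squared Hellinger affinity of the two product laws is $(1-\eta^2)^l$. By Le Cam's inequality, every test of $\omega$ has average error at least
\[
\tfrac14(1-\eta^2)^l\ge\tfrac14e^{-t/4}>7e^{-t}=\delta .
\]
The strict inequality uses $t\ge\log140$.

(ii) Let $k\le n$, and take $n$ samples with $\eta^2=k/(32n)$. The Varshamov--Gilbert bound gives a set $\Omega\subseteq\{\pm1\}^k$ with pairwise Hamming distances at least $k/4$ and $|\Omega|\ge\max\{2,e^{k/8}\}$. The likelihood ratio of $\nu_\omega$ to the uniform law has second moment $1+\eta^2$. By Cauchy--Schwarz, every estimator of a uniform $\omega\in\Omega$ succeeds with probability at most
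\[
\sqrt{(1+\eta^2)^n/|\Omega|}\le|\Omega|^{-3/8}<0.78 .
\]
Its average error thus exceeds $\delta$.

\medskip\noindent\textbf{The first term.}
Take $\ell_\theta(x,y)=\frac\lambda2\|\theta-y\|^2$ and $\hat f(x)=x$. Let $X=Y=(\sigma/\lambda)Z$, where $Z\sim\nu_\omega$ and $k=1$. Then $\Delta=0$ and $\ts=\sigma\eta\omega/\lambda$. An estimator with error below $\sigma\eta/\lambda$ identifies $\omega$. Bound (i) with $l=N$ gives the first term.

\medskip\noindent\textbf{The hard instance for the other terms.}
Here the covariate lists many possible labels, and one unknown entry is the true label. The teacher will imitate each entry at the parameter for which that entry would be correct.

Fix $1\le k\le d-1$, $\eta\in(0,1)$, and a set $\Omega\subseteq\{\pm1\}^k$ with pairwise distances at least $k/4$. Put
\[
a=\min\{\sigma/2,\ \beta\sqrt k/10\}.
\]
Choose, in this order, a small $\pi>0$, a large integer $T$, a number $K>2\lambda T/\pi$, and a small $s>0$.

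Index the laws by $w=(\omega,j)\in\Omega\times\{1,\dots,T\}$. The covariate $X$ consists of independent variables $Z_w\sim\nu_\omega$, one for each $w$, and an independent $\xi\sim\mathrm{Bernoulli}(\pi)$. Its distribution is the same under all the laws. Under law $w$, the label and its mean are
\[
Y_w=\frac a\lambda Z_w+\frac{js\xi}{\pi}e_d,\qquad \theta_w=\frac{a\eta}{\lambda k}\,\omega+js\,e_d .
\]
For $y\in\R^d$, let $\ell_\theta(x,y)=\frac\lambda2\|\theta-y\|^2$. Then $\ts=\theta_w$ under law $w$.

The teacher always outputs one additional label $\bot$. To define its loss, put
\[
\gamma_w=\frac{\beta}{2\sqrt k}\,\omega+Kjs\,e_d,\qquad
\Lambda_w(\theta)=\frac{K(js)^2}2+\ip{\gamma_w-\lambda Y_w}{\theta-\theta_w}.
\]
The affine function $\Lambda_w$ depends on $x$ through $Y_w$. For $w'=(\omega',j')$, direct expansion gives
\begin{align*}
\Lambda_w(\theta_{w'})-\Lambda_{w'}(\theta_{w'})
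={}&\frac{a\eta}{\lambda k}\Big\langle\frac{\beta}{2\sqrt k}\,\omega-aZ_w,\ \omega'-\omega\Big\rangle\\
&-s^2\Big(\frac K2(j-j')^2+\frac{\lambda\xi}{\pi}\,j(j'-j)\Big).
\end{align*}
The first line is zero if $\omega=\omega'$. Otherwise its inner product is at most $-\beta\sqrt k/4+2a<0$. The second line is zero if $j=j'$, and is negative otherwise by the choice of $K$. Thus, for every $x$ and $w$, the function $\Lambda_w$ is the unique largest of these affine functions near $\theta_w$.

Convolve $\max_w\Lambda_w$ with a smooth probability density of sufficiently small support, and add $\frac\lambda2\|\theta\|^2$. Let $\ell_\theta(x,\bot)$ be the result. It is differentiable and $\lambda$-strongly convex, and
\[
\nabla\ell_{\theta_w}(x,\bot)=\lambda(\theta_w-Y_w)+\gamma_w\qquad\text{for every }x\text{ and }w .
\]
Under law $w$, it follows that $\Delta=-\gamma_w$ is deterministic, so $\Sigma^{Y-\hat f}=0$. For small enough $s$,
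\[
\|b\|^2\le\beta^2/4+(KTs)^2\le\beta^2,\qquad
\Tr\Sigma^{\hat f}=\Tr\Sigma^Y\le a^2+(\lambda Ts)^2/\pi\le\sigma^2 .
\]

\noindent\textbf{The covariates carry almost no information.}
Let $\mathbf P_\omega$ be the law of the whole dataset when $j$ is drawn uniformly. Let $\mathbf P'_\omega$ have the same covariates, but labels $(a/\lambda)Z_i'$, where the $Z_i'\sim\nu_\omega$ are i.i.d.\ and independent of the covariates.

Setting the last coordinate of every label to zero changes $\mathbf P_\omega$ by at most $n\pi$ in total variation. The resulting law has likelihood ratio
\[
\frac1T\sum_{j=1}^T\ \prod_{i=m+1}^N\frac{\mathbf 1\{Z_{i,(\omega,j)}=Z_i'\}}{\nu_\omega(Z_i')}
\]
with respect to $\mathbf P'_\omega$. Under $\mathbf P'_\omega$, given the $Z'_i$, the $T$ summands are independent. Each has mean one and second moment at most $(2k/(1-\eta))^n$. Hence
\[
\mathrm{TV}(\mathbf P_\omega,\mathbf P'_\omega)\le n\pi+T^{-1/2}\Big(\frac{2k}{1-\eta}\Big)^{n/2}.
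\]
This can be made arbitrarily small, uniformly in $m$.

Under $\mathbf P'_\omega$, the covariates are independent of the labels, and their law does not depend on $\omega$. Bounds (i) and (ii) therefore apply with $n$ samples. Both exceed $\delta$ by a positive margin. For small $\pi$ and large $T$, the average error of any estimator of $\omega$ under the laws $\mathbf P_\omega$ also exceeds $\delta$.

\medskip\noindent\textbf{Conclusion.}
If $\omega\ne\omega'$, then $\|\theta_w-\theta_{w'}\|\ge a\eta/(\lambda\sqrt k)$. An estimator with error below half this distance identifies $\omega$. In the setting of (i) or (ii), some law $w$ therefore has
\[
\mathbb P\Big(\lambda\|\hat\theta-\ts\|\ge\frac{a\eta}{2\sqrt k}\Big)>\delta .
\]
Taking $k=1$ and $\eta^2=t/(8n)$ gives the second term of \eqref{eq:lower}. Taking $k=\min\{d-1,n\}\ge\min\{d,n\}/2$ and $\eta^2=k/(32n)$ gives the third. \qed

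\end{document}
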